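# Weighted projection estimators under interval censoring case 2: oracle inequalities and exact adaptive minimax risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a survival function $S$ under interval censoring case 2. Bouaziz, Brunel and Comte proved an oracle inequality in which a model of dimension $m$ costs $m/n$. We minimize a weighted least squares contrast on a large space, smooth the result, and select the tuning parameters on a subsample. The resulting oracle inequality holds for any law of the inspection times and implies their bound. Suppose next that $S$ is Lipschitz and that the inspection times cover $[0,1]$, with joint density $(u-l)^{-\beta}$ times a continuous function, positive on the diagonal if $\beta\ge0$. The cost of any model then drops to order $m/(n\log m)$ in the usual non separated case $\beta=0$, and to $m^{1-\beta}/n$ if $0<\beta<1$. For Sobolev regularity $\alpha>1$, the minimax quadratic risk has order $n^{-2\alpha/(2\alpha+1)}$, $(n\log n)^{-2\alpha/(2\alpha+1)}$ or $n^{-2\alpha/(2\alpha+1-\beta)}$, according as $\beta$ is negative, zero or positive. We find the exact local minimax constant around any survival function of this regularity with a continuous positive density. One estimator attains it without knowing the regularity or the law of the inspection times.

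MSC subject classification: 62N01, 62N02, 62G05, 62C20

Keywords and phrases: Interval censoring, model selection, Pinsker constant, weighted least squares.

## 1. Introduction

A nonnegative lifetime $X$, with survival function $S(x)=\mathbb P(X>x)$, is inspected at two random times $L\le U$, the pair $(L,U)$ being independent of $X$. One records $\delta=-1$ if $X\le L$, $\delta=0$ if $L<X\le U$, and $\delta=1$ if $X>U$. The problem is to recover $S$ on a set $I$ from $n$ independent copies $(L_i,U_i,\delta_i)$ of $(L,U,\delta)$. The error is measured by
$$\|t\|_{L+U}^2=\mathbb E\big[(t^2\mathbb 1_I)(L)+(t^2\mathbb 1_I)(U)\big].\tag{1}$$

Our starting point is Theorem 1 of Bouaziz, Brunel and Comte (2019). It concerns nested spaces $\Sigma_m$ spanned by orthonormal functions with $\|\sum_{j<m}\varphi_j^2\|_\infty\le c_\varphi^2m$, and it assumes that $L$ and $U$ have bounded densities $f_L$ and $f_U$. Their penalized least squares estimator satisfies
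$$\mathbb E\|\widehat S_{\hat m}-S\|^2_{L+U}\le C\inf_{m\in\mathcal M_n}\Big(\inf_{t\in\Sigma_m}\|S-t\|^2_{L+U}+\kappa\frac mn\Big)+\frac{C'}n.\tag{2}$$
Here $\mathcal M_n=\{m:\ m(\|\Psi_m^{-1}\|_{\rm op}^2\vee1)\le\mathfrak c\,n/\log n\}$, the matrix $\Psi_m$ is the Gram matrix of the basis for (1), and $\mathfrak c\le1/(8c_\varphi^2)$. On a compact set, (2) gives the rate $n^{-2\alpha/(2\alpha+1)}$ for regularity $\alpha$. As its authors point out, it misses the logarithmic gain available in the *non separated case*, where the density of $(L,U)$ is positive on the diagonal.

That gain is known for pointwise estimation with regularity one. Groeneboom and Wellner (1992) conjectured the rate $(n\log n)^{-1/3}$ for the maximum likelihood estimator, and Birgé (1999) reached it with a histogram. Its optimality is studied in Groeneboom and Ketelaars (2011) and in Polyanskiy and Wu (2019). Groeneboom (2014) treats a smoothed likelihood estimator in the separated case, and Geskus and Groeneboom (1999) treat smooth functionals. Groeneboom (2025) studies isotonic least squares with one square for each value of $\delta$, and reports numerical experiments with weights inverse to the interval lengths. Our contrast has the same form. Exact minimax constants for the integrated risk were obtained by Efromovich (2021, 2022) for case 1. For case 2, we know of no earlier exact constant for this risk, and of no oracle inequality that captures the gain.

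We prove three results.

- Theorem 1 is an oracle inequality with no assumption on $S$ or on the law of $(L,U)$. It gives (2) for our estimator, without nestedness or bounded densities and under a weaker stability condition (Corollary 1).
- Theorem 2 replaces $m/n$ by $m/(n\Lambda(m))$, where $\Lambda(m)$ has order $1$, $\log m$ or $m^\beta$. It holds for arbitrary spaces $\Sigma_m$, with no stability condition. It requires a Lipschitz $S$ and Assumption (H$_\beta$) below: the inspection times cover $[0,1]$, and their density is $(u-l)^{-\beta}$ times a continuous function, positive on the diagonal if $\beta\ge0$.
- Under (H$_\beta$), Theorem 3 gives the minimax rate for every Sobolev regularity $\alpha>1$, and the exact local constant around survival functions with a continuous positive density. Both are attained adaptively.

The gain comes from short intervals. The variable $\mathbb 1_{\delta=0}$ measures $S(L)-S(U)$ with a variance of order $U-L$, so it deserves a large weight when $U-L$ is small. Using such weights directly on $\Sigma_m$ would inflate the bound on the bias. We therefore fit on a much larger space and reduce the dimension afterwards. The main work is a sharp frequency analysis of the weighted norm (Proposition 2).

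Section 2 defines the estimators and bounds their risk. Section 3 deals with model selection, and Section 4 with rates and constants. Proofs are in Section 5.

## 2. Definition and study of weighted projection estimators

**2.1. Notation.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $\mathbb L^2(dx)$. Functions on $[0,1]$ are extended by zero unless stated otherwise. We set
$$v^*(\omega)=\int e^{i\omega x}v(x)\,dx,\qquad [v]_s^2=\frac1{2\pi}\int|\omega|^{2s}|v^*(\omega)|^2d\omega .$$
Let $n\ge8$, $\varepsilon\in(0,1/8]$, $n_2=\lceil\varepsilon n\rceil$ and $n_1=n-n_2\ge3n/4$. The first $n_1$ observations are used for estimation and the others for selection.

**2.2. A weighted contrast.** For a function $t$, put
$$p_{-1}(t)=1-t(L),\qquad p_0(t)=t(L)-t(U),\qquad p_1(t)=t(U),$$
and $d_k(t)=p_k(t)-p_k(0)$. Thus $p_k(S)=\mathbb P(\delta=k\mid L,U)$. A *weight* is a triple $w=(w_{-1},w_0,w_1)$ of bounded nonnegative functions of $(L,U)$. With a second index for evaluation at $(L_i,U_i)$, define
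$$\gamma^w(t)=\frac1{n_1}\sum_{i=1}^{n_1}\sum_{k=-1}^1w_{k,i}\big(\mathbb 1_{\delta_i=k}-p_{k,i}(t)\big)^2,\qquad\|t\|_w^2=\mathbb E\sum_{k=-1}^1w_kd_k(t)^2.\tag{3}$$
For $w^\circ=(\mathbb 1_I(L),0,\mathbb 1_I(U))$ we have $\|\cdot\|_{w^\circ}=\|\cdot\|_{L+U}$, and (3) is the contrast of Bouaziz et al. (2019) up to an additive constant.

A *model* is a triple $\lambda=(\Sigma,w,T)$. Here $\Sigma$ is a space of bounded functions supported in $I$, with finite dimension $D_\lambda$, and $T$ is a linear map from $\Sigma$ to functions with finite norm (1). Let $\hat t$ minimize $\gamma^w$ on $\Sigma$, ties being broken measurably. We set
$$\widehat S_\lambda=0\vee(T\hat t\wedge1).$$

Call $\lambda$ *non degenerate* if $\|\cdot\|_w$ is a norm on $\Sigma$. In that case, let $(\psi_j)$ be an orthonormal basis of $\Sigma$ and $t_\lambda$ the projection of $S$ on $\Sigma$, both for $\|\cdot\|_w$. Define
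$$V_\lambda=\sum_j\|T\psi_j\|^2_{L+U},\qquad\kappa_\lambda=\operatorname{ess\,sup}\max_kw_kp_k(S),$$
$$\|T\|_\lambda=\sup_{t\in\Sigma,\ \|t\|_w=1}\|Tt\|_{L+U},\qquad R_\lambda=\operatorname{ess\,sup}\sup_{t\in\Sigma,\ \|t\|_w=1}\sum_kw_kd_k(t)^2 .$$

**Proposition 1.** *For any non degenerate $\lambda$ and any $\eta\in(0,1)$, we have $\mathbb E\|\widehat S_\lambda-S\|_{L+U}^2\le\mathcal R_\lambda(\eta)$, where*
$$\mathcal R_\lambda(\eta)=\Big(\|S-Tt_\lambda\|_{L+U}+\frac{\|T\|_\lambda}{1-\eta}\sqrt{\frac{R_\lambda}{n_1}}\,\|S-t_\lambda\|_w\Big)^2+\frac{\kappa_\lambda V_\lambda}{(1-\eta)n_1}+2D_\lambda e^{-\eta^2n_1/(2R_\lambda)}.\tag{4}$$

For the ideal choice $w_k=1/p_k(S)$, the quantity $\|t\|_w^2$ is the Fisher information in the direction $t$. Then $\kappa_\lambda=1$, and $V_\lambda/n_1$ is a Cramér–Rao bound.

**2.3. Separated and non separated cases.** To quantify the effect of the weights, we use the following assumption, where $\beta\in[-1,1)$.

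**(H$_\beta$)** $I=[0,1]$, and $(L,U)$ has density $h(l,u)=(u-l)^{-\beta}h_0(l,u)$ on $\{0\le l<u\le1\}$, with $h_0$ continuous on the closed triangle. The continuous function $\rho=f_L+f_U$ is positive on $[0,1]$. If $\beta\ge0$, then $h_0(x,x)>0$ for all $x\in[0,1]$.

Negative values of $\beta$ include the separated case, where $h$ vanishes near the diagonal. The value $\beta=0$ is the usual non separated case. Positive values describe schemes where the second visit often comes soon after the first. Put $\beta_+=\beta\vee0$ and, for $y\ge0$,
$$\Lambda(y)=\begin{cases}1&\text{if }\beta<0,\\ \log(e+y)&\text{if }\beta=0,\\(1+y)^\beta&\text{if }\beta>0.\end{cases}\tag{5}$$

An *envelope* is a triple $G=(g_-,g,g_+)$, where $g_\pm$ are positive numbers and $g$ is a positive continuous function on $[0,1]$. Set
$$G_{-1}(l)=g_-+\int_0^lg,\qquad G_0(l,u)=\int_l^ug,\qquad G_1(u)=g_++\int_u^1g .$$
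Let $\mathcal S(G)$ be the set of survival functions that are absolutely continuous on $[0,1]$, with $1-S(0)\le g_-$, $-S'\le g$ and $S(1)\le g_+$. For $W\ge1$, define
$$w^{G,W}(l,u)=\Big(\frac1{G_{-1}(l)},\ \frac{\min\{1,W(u-l)\}}{G_0(l,u)},\ \frac1{G_1(u)}\Big)\mathbb 1_{0\le l<u\le1}.\tag{6}$$
This weight does not depend on $h$. It gives $\kappa_\lambda\le1$ when $S\in\mathcal S(G)$.

The information available at a point $x$ is described by
$$q_G(x)=\begin{cases}\dfrac{f_L(x)}{G_{-1}(x)}+\dfrac{f_U(x)}{G_1(x)}+\displaystyle\int_x^1\frac{h(x,u)}{G_0(x,u)}du+\int_0^x\frac{h(l,x)}{G_0(l,x)}dl&\text{if }\beta<0,\\[3mm] c_\beta\,h_0(x,x)/g(x)&\text{if }\beta\ge0,\end{cases}\tag{7}$$
where $c_0=2$ and $c_\beta=2\int_0^\infty(1-\cos z)z^{-1-\beta}dz$ for $\beta>0$. This function is continuous and bounded away from zero. For $w=w^{G,W}$ and $\phi\in\mathbb L^2[0,1]$, let
$$\mathsf V_W(\phi)=\sup\big\{\langle\phi,t\rangle^2:\ t\in\mathbb L^2[0,1],\ \|t\|_w\le1\big\}.$$

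**Proposition 2.** *Assume* (H$_\beta$) *and fix an envelope $G$.*

*(i) There is $C=C(h,G)$ such that, for all $1\le y\le W$ and all $\phi_1,\dots,\phi_m\in\mathbb L^2[0,1]$,*
$$\sum_j\mathsf V_W(\phi_j)\le\frac C{\Lambda(y)}\Big(y\,\Big\|\sum_j|\phi_j^*|^2\Big\|_\infty+\sum_j\|\phi_j\|^2\Big).\tag{8}$$

*(ii) Let $K$ be bounded with compact support, let $x\in(0,1)$, and set $K_{N,x}=NK(N(\cdot-x))$. If $N\to\infty$ and $W/N\to\infty$, then*
$$\limsup\frac{\Lambda(N)}N\,\mathsf V_W(K_{N,x})\le\frac{[K]^2_{-\beta_+/2}}{q_G(x)}.$$

If the $\phi_j$ are orthonormal, Bessel's inequality gives $\sum_j|\phi_j^*|^2\le1$. For $y=W=m$, the right side of (8) is then at most $2Cm/\Lambda(m)$, whatever the basis.

## 3. Model selection

Let $\mathcal M$ be a countable collection of models, with numbers $\Delta_\lambda$ such that $\sum_\lambda e^{-\Delta_\lambda}\le1$. Let $\gamma^\circ$ be the contrast (3) with weight $w^\circ$, computed on the last $n_2$ observations. We define
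$$\widehat S=\widehat S_{\hat\lambda},\qquad\hat\lambda=\arg\min_{\lambda\in\mathcal M}\Big\{\gamma^\circ(\widehat S_\lambda)+\frac{8\Delta_\lambda}{\varepsilon n_2}\Big\}.\tag{9}$$
Since $0\le\gamma^\circ(\widehat S_\lambda)\le2$, only finitely many models compete.

**Theorem 1.** *For any survival function $S$ and any law of $(L,U)$,*
$$\mathbb E\|\widehat S-S\|_{L+U}^2\le\frac1{1-\varepsilon}\inf_{\lambda,\eta}\Big\{\mathcal R_\lambda(\eta)+\frac{8\Delta_\lambda}{\varepsilon^2n}\Big\},$$
*where the infimum is over non degenerate $\lambda\in\mathcal M$ and $\eta\in(0,1)$.*

From now on, $(\Sigma_m)_{m\ge1}$ is any sequence of spaces of bounded functions on $I$, with $\dim\Sigma_m=m$. Let $\mathfrak K_m=\sup_{t\in\Sigma_m\setminus\{0\}}\|t\|_\infty^2/\|t\|^2_{L+U}$.

**Corollary 1.** *If $\mathcal M$ contains the models $(\Sigma_m,w^\circ,\mathrm{Id})$ with $\Delta=2\log(2m)$, then*
$$\mathbb E\|\widehat S-S\|_{L+U}^2\le\frac1{1-\varepsilon}\inf_{m:\ \mathfrak K_m\le\frac n{8\log n}}\Big\{\Big(1+\sqrt{\tfrac{12}{\log n}}\Big)^2\inf_{t\in\Sigma_m}\|S-t\|^2_{L+U}+\frac{10m}n+\frac{16\log(2m)}{\varepsilon^2n}\Big\}.$$

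In the setting of (2), every $m\in\mathcal M_n$ satisfies $\mathfrak K_m\le c_\varphi^2m\|\Psi_m^{-1}\|_{\rm op}\le n/(8\log n)$. With $\varepsilon=1/8$, Corollary 1 therefore gives (2) for $\widehat S$. This includes the Laguerre basis on $\mathbb R^+$.

We now take $I=[0,1]$ and enlarge the collection. Let $\mathcal H_M$ be the space of histograms with $M$ equal bins. Let $\mathcal K$ be the countable set of compactly supported step functions with rational breakpoints and rational values. A *smoother* is one of the following sequences $(T_N)_{N\ge1}$ of operators on $\mathbb L^2[0,1]$:

- the orthogonal projections on $\Sigma_N$;
- the orthogonal projections on $\mathcal H_N$;
- for an integer $P\ge4$ and $K_0,\dots,K_P\in\mathcal K$, the operators
$$T_Nt(x)=\sum_{i=0}^P\chi_i^2(x)\int K_i(u)\,t(x+u/N)\,du,\qquad\chi_i(x)=(1-|Px-i|)_+^{1/2}.\tag{10}$$

Let $\mathcal G$ be the set of envelopes for which $g_\pm$ are rational and $g$ is a polynomial with rational coefficients. Number the pairs (element of $\mathcal G$, smoother) by $\iota=1,2,\dots$, independently of $n$. The first two pairs are the envelope $(1,1,1)$ with the two sequences of projections.

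The collection $\mathcal M^\star$ consists of the models of Corollary 1, together with
$$\lambda=\big(\mathcal H_{j\lceil\sqrt n\rceil},\ w^{G,W},\ T_N\big),\qquad\Delta_\lambda=2\log(16\,\iota\,jWN),$$
for all pairs $(G,(T_N))$ and all integers $j,W,N\ge1$. We have $\sum e^{-\Delta_\lambda}=\pi^2/24+(\pi^2/24)^4<1$.

**Theorem 2.** *Assume* (H$_\beta$), *and that $S$ is $A$-Lipschitz on $[0,1]$. The estimator (9) built on $\mathcal M^\star$ satisfies*
$$\mathbb E\|\widehat S-S\|_{L+U}^2\le C\inf_{m\ge1}\Big\{\inf_{t\in\Sigma_m}\|S-t\|^2_{L+U}+\frac m{n\Lambda(m)}+\frac{\log(2m)}{\varepsilon^2n}\Big\},$$
*where $C$ depends only on $h$ and $A$.*

For fixed $\varepsilon$, the third term is at most a constant times the second. The variance term of (2) is thus divided by $\Lambda(m)$, and the infimum runs over all dimensions.

## 4. Minimax rates and exact constants

For a function $t$ on $[0,1]$ and $\alpha>1$, define the Sobolev seminorm
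$$|t|_\alpha=\inf\{[v]_\alpha:\ v\in\mathbb L^2(\mathbb R),\ v=t\text{ on }[0,1]\}.$$
No boundary condition is imposed. For integer $\alpha$ we have $|t|_\alpha^2=\int_0^1(t^{(\alpha)})^2$, as one sees by extending $t$ with its Taylor polynomials and cutting off far away.

Let $S_0$ be a survival function of class $C^1$ on $[0,1]$, with $f_0=-S_0'>0$ on $(0,1)$ and $|S_0|_\alpha<\infty$. For $Q,\tau>0$, let $\mathcal V_\tau$ be the set of survival functions $S$, of class $C^1$ on $[0,1]$, such that
$$|S-S_0|_\alpha^2\le Q,\qquad\sup_{[0,1]}\big(|S-S_0|+|S'-S_0'|\big)\le\tau .$$
Formula (7) makes sense on $(0,1)$ for $G^0=(1-S_0(0),f_0,S_0(1))$, and we write $q_0=q_{G^0}$. Set $a=1-\beta_+$ and
$$n_*=\begin{cases}n&\text{if }\beta\ne0,\\ n\log n/(2\alpha+1)&\text{if }\beta=0,\end{cases}\qquad\mathfrak r_n=n_*^{-2\alpha/(2\alpha+a)},$$
$$\Gamma_G=\int_0^1\frac{\rho^{1+a/(2\alpha)}}{q_G},\qquad\mathcal P_G=\frac{2\alpha+a}a\,Q^{\frac a{2\alpha+a}}\Big(\frac{\alpha\,\Gamma_G}{\pi(\alpha+a)(2\alpha+a)}\Big)^{\frac{2\alpha}{2\alpha+a}}.\tag{11}$$

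**Theorem 3.** *Assume* (H$_\beta$). *Let $\alpha>1$, $Q>0$, and let $S_0$ be as above. Let $\widehat S$ be the estimator (9) built on $\mathcal M^\star$ with $\varepsilon=1/(8\log n)$.*

*(i) The estimator $\widehat S$, which depends on none of $\alpha,Q,S_0,\beta,h$, satisfies*
$$\lim_{\tau\to0}\ \limsup_{n\to\infty}\ \mathfrak r_n^{-1}\sup_{S\in\mathcal V_\tau}\mathbb E\|\widehat S-S\|^2_{L+U}\le\mathcal P_{G^0}.$$

*(ii) For every $\tau>0$,*
$$\liminf_{n\to\infty}\ \mathfrak r_n^{-1}\inf_{\widetilde S}\sup_{S\in\mathcal V_\tau}\mathbb E\|\widetilde S-S\|^2_{L+U}\ge\mathcal P_{G^0},$$
*where the infimum is over all estimators, including those that use $\alpha,Q,S_0$ and $h$.*

*(iii) For every $A>0$, on the class of survival functions that are $A$-Lipschitz on $[0,1]$ with $|S|_\alpha^2\le Q$, the minimax risk and the maximal risk of $\widehat S$ both have order $\mathfrak r_n$.*

For example, let $(L,U)$ be the ordered values of two independent uniform variables, and suppose $S_0(0)=1$ and $S_0(1)=0$. Then $\rho=2$ and $q_0=4/f_0$. The local minimax value of $\mathbb E\int_0^1(\widetilde S-S)^2$ is asymptotically
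$$\big((2\alpha+1)Q\big)^{\frac1{2\alpha+1}}\Big(\frac{\alpha(2\alpha+1)}{4\pi(\alpha+1)\,n\log n}\Big)^{\frac{2\alpha}{2\alpha+1}},$$
whatever $f_0$. This is the bound of Pinsker (1980) with noise variance $(2\alpha+1)/(4n\log n)$.

**Remark 1.** Theorems 2 and 3 do not cover unbounded inspection times, or a hole between the supports of $L$ and $U$. Theorem 1 and Corollary 1 do. The proof of Theorem 2 uses only polynomially many linear least squares fits. The rest of $\mathcal M^\star$ serves to reach the exact constant, and we do not claim that a full search over it is practical.

## 5. Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line.

### 5.1. Proof of Proposition 1

We follow the analysis of least squares in Cohen, Davenport and Leviatan (2013), with three responses per observation. Let $A_i$ be the $3\times D_\lambda$ matrix with entries $\sqrt{w_{k,i}}\,d_{k,i}(\psi_j)$. Define two vectors of $\mathbb R^3$ by
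$$z_i=\big(\sqrt{w_{k,i}}\,d_{k,i}(S-t_\lambda)\big)_k,\qquad e_i=\big(\sqrt{w_{k,i}}\,(\mathbb 1_{\delta_i=k}-p_{k,i}(S))\big)_k .$$
Then $\gamma^w(t_\lambda+\sum_j\theta_j\psi_j)=n_1^{-1}\sum_i|z_i+e_i-A_i\theta|^2$. Moreover $\mathbb E[{}^tA_iA_i]=\mathrm{Id}$ and $\|A_i\|^2_{\rm op}\le R_\lambda$.

We use the matrix Chernoff inequality (Tropp, 2012). For $n_1$ i.i.d. nonnegative $D\times D$ matrices with mean $\mathrm{Id}$ and norm at most $R$, the smallest eigenvalue of their average is below $1-\eta$ with probability at most $De^{-\eta^2n_1/(2R)}$. Apply this to $\widehat\Psi=n_1^{-1}\sum_i{}^tA_iA_i$, and let $\Omega=\{\widehat\Psi\succeq(1-\eta)\mathrm{Id}\}$. The loss is at most $2$, so $\Omega^c$ contributes at most the last term of (4).

On $\Omega$, the minimizer is $\hat\theta=\widehat\Psi^{-1}(\bar z+\bar e)$, where $\bar z=n_1^{-1}\sum{}^tA_iz_i$ and $\bar e=n_1^{-1}\sum{}^tA_ie_i$. Given the inspection times, the $e_i$ are independent and centered, with covariance at most $\mathrm{diag}(w_{k,i}p_{k,i}(S))\preceq\kappa_\lambda\mathrm{Id}$. Hence $\widehat\Psi^{-1}\bar e$ is conditionally centered, with covariance at most $\kappa_\lambda\widehat\Psi^{-1}/n_1$. On $\Omega$, the conditional expectation of $\|T\hat t-S\|^2_{L+U}$ is therefore at most
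$$\Big(\|S-Tt_\lambda\|_{L+U}+\frac{\|T\|_\lambda|\bar z|}{1-\eta}\Big)^2+\frac{\kappa_\lambda V_\lambda}{(1-\eta)n_1}.$$
Since $t_\lambda$ is the projection of $S$, we have $\mathbb E[{}^tA_iz_i]=0$. Thus $\mathbb E|\bar z|^2\le R_\lambda\|S-t_\lambda\|_w^2/n_1$. Minkowski's inequality gives (4), because truncation to $[0,1]$ does not increase the loss. □

### 5.2. Proof of Proposition 2

Constants do not depend on $W$. Since $w_{\pm1}$ and $\rho$ are bounded below,
$$\|t\|\le C\|t\|_w\quad\text{for }t\in\mathbb L^2[0,1].\tag{12}$$
From (5), for $y\ge1$ and $0<u\le1$,
$$\Lambda(y)/\Lambda(yu)\le\Theta(u):=u^{-\beta_+}\big(1+\log(1/u)\big),\qquad\int_0^1\Theta<\infty.\tag{13}$$

*The case $\beta<0$.* Part (i) follows from (12). For (ii), extend $hw_0$ to a symmetric function $\mu_W$ on $[0,1]^2$. It satisfies $\mu_W(y,z)\le C|y-z|^{-\beta-1}$. For an interval $J\subset[0,1]$ centered at $x$, we have
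$$(t(y)-t(z))^2\ge t^2(y)\mathbb 1_J(y)+t^2(z)\mathbb 1_J(z)-2|t(y)t(z)|\big(\mathbb 1_J(y)+\mathbb 1_J(z)\big).$$
The truncation in (6) changes the integrals in (7) by at most $CW^\beta$. Hence
$$\|t\|_w^2\ge\int_J(q_G-CW^\beta)\,t^2-2\int_J\int_0^1\mu_W(y,z)|t(y)t(z)|\,dz\,dy .$$
By the Cauchy–Schwarz inequality and (12), the double integral is at most
$$\Big(\sup_y\int_0^1\mu_W(y,z)dz\Big)^{1/2}\Big(\sup_z\int_J\mu_W(y,z)dy\Big)^{1/2}\|t\|^2\le C|J|^{-\beta/2}\|t\|_w^2 .$$
Given $\eta>0$, we thus have $q_G(x)\int_Jt^2\le(1+\eta)\|t\|_w^2$ for all $t$, once $J$ is short and $W$ is large. For large $N$, the function $K_{N,x}$ is supported in $J$, and $\|K_{N,x}\|^2=N[K]_0^2$. This proves (ii).

*The case $\beta\ge0$: preliminaries.* For $0<r\le1/2$ and an interval $J$, set
$$\mu(z)=z^{-\beta}\min(W,1/z)\mathbb 1_{z\le r},\qquad\mathcal D_J(t)=\frac12\iint_{J^2}(t(y)-t(z))^2\mu(|y-z|)\,dy\,dz .$$
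By Plancherel's formula,
$$\mathcal D_{\mathbb R}(v)=\frac1{2\pi}\int s_{r,W}|v^*|^2,\qquad s_{r,W}(\omega)=2\int_0^r(1-\cos\omega z)\mu(z)\,dz.\tag{14}$$
Let $\chi$ be Lipschitz with values in $[0,1]$, and suppose that $J$ contains the $r$-neighbourhood of its support. Write
$$(\chi t)(y)-(\chi t)(z)=\chi(y)(t(y)-t(z))+t(z)(\chi(y)-\chi(z)).$$
Since $\int_0^rz^2\mu(z)dz\le r$, we get
$$\mathcal D_{\mathbb R}(\chi t)^{1/2}\le\mathcal D_J(t)^{1/2}+\mathrm{Lip}(\chi)\sqrt r\,\|t\mathbb 1_J\|.\tag{15}$$

We need two properties of $s_{r,W}$. The first is that, for some $c(r)>0$,
$$1+s_{r,W}(\omega)\ge c(r)\,\Lambda(|\omega|\wedge W).\tag{16}$$
Let $y=|\omega|\wedge W$. The bound is clear if $y<4/r$. Otherwise, restrict the integral in (14) to $[4/y,r]$, where $\mu(z)=z^{-1-\beta}$. By the second mean value theorem, the integral of $\mu(z)\cos\omega z$ over this interval is at most $2(y/4)^{1+\beta}/|\omega|$. So
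$$\tfrac12s_{r,W}(\omega)\ge\int_{4/y}^rz^{-1-\beta}dz-\tfrac12(y/4)^\beta\ge c\Lambda(y)-C(r).$$
Together with $s_{r,W}\ge0$, this gives (16).

The second property is that, for fixed $\omega\ne0$, as $N\to\infty$ and $W/N\to\infty$ (the value $W=\infty$ being allowed),
$$s_{r,W}(N\omega)/\Lambda(N)\to c_\beta|\omega|^\beta.\tag{17}$$
Indeed, $s_{r,W}(N\omega)=2N^\beta\int_0^{rN}(1-\cos\omega z)z^{-\beta}\min(W/N,1/z)\,dz$. For $\beta>0$, dominated convergence applies. For $\beta=0$, the integral equals $\log N+O(1)$.

*Proof of (i) for $\beta\ge0$.* Fix $r$ such that $h_0$ is bounded below on $\{u-l\le r\}$. Then $\mathcal D_{[0,1]}(t)\le C\|t\|_w^2$. Extend $t$ to a function $\tilde t$ on $[-1,2]$ by reflection at $0$ and $1$. Folding $[-1,2]$ onto $[0,1]$ does not increase distances, and $\mu$ is nonincreasing. Hence $\mathcal D_{[-1,2]}(\tilde t)\le9\mathcal D_{[0,1]}(t)$.

Take $\chi$ equal to $1$ on $[0,1]$ and supported in $[-1/2,3/2]$, and put $v=\chi\tilde t$. By (12) and (14)–(16),
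$$\int\Lambda(|\omega|\wedge W)|v^*(\omega)|^2d\omega\le C\|t\|_w^2 .$$
As $\langle\phi,t\rangle=\langle\phi,v\rangle$, the Cauchy–Schwarz inequality yields
$$\mathsf V_W(\phi)\le C\int\frac{|\phi^*(\omega)|^2}{\Lambda(|\omega|\wedge W)}\,d\omega .$$
Sum over the $\phi_j$ and split the integral at $|\omega|=y$. By (13), $\int_0^y1/\Lambda\le Cy/\Lambda(y)$. This gives (8).

*Proof of (ii) for $\beta\ge0$.* Fix $\eta>0$. For a short enough interval $J\subset[0,1]$ centered at $x$, and for all $r$ and $W$,
$$\mathcal D_J(t)\le(1+\eta)\frac{g(x)}{h_0(x,x)}\|t\|_w^2 .$$
Choose $\chi$ supported in the interior of $J$ and equal to $1$ near $x$. By (12) and (15), we can then choose $r$ and $c'>0$ so small that, for all $t$ and $W$,
$$c'\|\chi t\|^2+\mathcal D_{\mathbb R}(\chi t)\le(1+2\eta)\frac{g(x)}{h_0(x,x)}\|t\|_w^2 .$$
For large $N$ we have $\langle K_{N,x},t\rangle=\langle K_{N,x},\chi t\rangle$. Using (14), the Cauchy–Schwarz inequality and a change of variable, we find
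$$\frac{\Lambda(N)}N\mathsf V_W(K_{N,x})\le(1+2\eta)\frac{g(x)}{h_0(x,x)}\,\frac1{2\pi}\int\frac{\Lambda(N)|K^*(\omega)|^2}{c'+s_{r,W}(N\omega)}\,d\omega .$$
By (13) and (16), the integrand is at most $C|K^*(\omega)|^2\Theta(|\omega|\wedge1)$ when $W\ge N$. This bound is integrable. We conclude by (17) and dominated convergence, and then let $\eta\to0$. □

### 5.3. Proof of Theorem 1 and Corollary 1

The argument is the complexity regularization bound of Barron (1991). Condition on the first $n_1$ observations, and let $r_\lambda=\|\widehat S_\lambda-S\|^2_{L+U}$. The difference $\bar\xi_\lambda=\gamma^\circ(\widehat S_\lambda)-\gamma^\circ(S)$ is the average of $n_2$ independent copies of a variable $\xi$ with mean $r_\lambda$. Since $\widehat S_\lambda$ and $S$ take values in $[0,1]$, we have $|\xi|\le2$ and $\mathbb E\xi^2\le8r_\lambda$.

Let $\theta=\varepsilon/8$. The inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $\mathbb Ee^{-\theta\xi}\le e^{-\theta(1-\varepsilon)r_\lambda}$. The variables
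$$Z_\lambda=\theta n_2\big((1-\varepsilon)r_\lambda-\bar\xi_\lambda\big)-\Delta_\lambda$$
thus satisfy $\sum_\lambda\mathbb Ee^{Z_\lambda}\le1$. By Jensen's inequality, $\mathbb EZ_{\hat\lambda}\le0$. With (9), we obtain for every $\lambda$
$$(1-\varepsilon)\mathbb Er_{\hat\lambda}\le\mathbb E\Big[\bar\xi_{\hat\lambda}+\frac{\Delta_{\hat\lambda}}{\theta n_2}\Big]\le r_\lambda+\frac{8\Delta_\lambda}{\varepsilon^2n}.$$
Taking expectations and applying Proposition 1 proves Theorem 1.

For $\lambda=(\Sigma_m,w^\circ,\mathrm{Id})$, we have $\|T\|_\lambda=1$, $\kappa_\lambda\le1$, $V_\lambda=m$ and $R_\lambda\le2\mathfrak K_m$. If $\mathfrak K_m\le n/(8\log n)$, then $R_\lambda/n_1\le1/(3\log n)$. Take $\eta=5/6$. The first term of (4) is at most $(1+\sqrt{12/\log n})^2\|S-t_\lambda\|^2_{L+U}$, and the other two are at most $8m/n$ and $2m/n$. This proves Corollary 1. □

### 5.4. Proof of Theorem 2

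Set $W_n=\lfloor\sqrt n/\log^2n\rfloor$. The next lemma shows that the preliminary histogram has a negligible effect.

**Lemma 1.** *Assume* (H$_\beta$). *Fix an envelope $G$, a number $\eta\in(0,1)$ and a constant $C_T$. Let $1\le W\le W_n$ and $M=\lceil\Lambda(W)\rceil\lceil\sqrt n\rceil$. Let $T$ be an operator on $\mathbb L^2[0,1]$ with norm at most $C_T$, and let $\lambda=(\mathcal H_M,w^{G,W},T)$. For all $S\in\mathcal S(G)$,*
$$\mathcal R_\lambda(\eta)\le\Big(\|S-TS\|_{L+U}+\frac C{\sqrt n}\Big)^2+\frac{V_\lambda}{(1-\eta)n_1}+\frac Cn,\qquad C=C(h,G,\eta,C_T).$$

To prove the theorem, we may assume that $A\ge1$. We may also assume that $n$ is large, because the risk is at most $2$. We have $S\in\mathcal S((A,A,A))$. Multiplying a weight by a constant does not change $\mathcal R_\lambda$, so the bound of Lemma 1 can be used for the models of $\mathcal M^\star$ with envelope $(1,1,1)$.

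Let $m\le W_n$. Take $W=N=m$ and $j=\lceil\Lambda(m)\rceil$, and let $T$ be the projection on $\Sigma_m$. Then $\Delta_\lambda\le C\log(2m)$ and
$$\|S-TS\|^2_{L+U}\le\frac{\max\rho}{\min\rho}\inf_{t\in\Sigma_m}\|S-t\|^2_{L+U}.$$
If $(\phi_i)$ is an orthonormal basis of $\Sigma_m$ in $\mathbb L^2[0,1]$, then (8) gives
$$V_\lambda\le\|\rho\|_\infty\sum_i\sum_k\langle\phi_i,\psi_k\rangle^2\le\|\rho\|_\infty\sum_i\mathsf V_m(\phi_i)\le\frac{Cm}{\Lambda(m)}.$$
Theorem 1 and Lemma 1, with $\eta=1/2$, give the required bound for this $m$.

Now let $m>W_n$. Apply the same argument to the projection on $\mathcal H_{W_n}$. Its squared bias is at most $CW_n^{-2}$. Since $\beta<1$, we have $W_n^3\ge n\Lambda(W_n)$ for large $n$. The risk is therefore at most
$$C\Big\{\frac{W_n}{n\Lambda(W_n)}+\frac{\log(2W_n)}{\varepsilon^2n}\Big\}.$$
As $y/\Lambda(y)$ is increasing, we may replace $W_n$ by $m$. □

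**Proof of Lemma 1.** We have $\kappa_\lambda\le1$. By (12), $\lambda$ is non degenerate and $\|T\|_\lambda\le C$.

The value of $t\in\mathcal H_M$ on a bin $J$ is $\langle M\mathbb 1_J,t\rangle$. Applying (8) with $y=W\le M$ gives $\|t\|_\infty^2\le CM\|t\|_w^2/\Lambda(W)$. Since $w_k\le CW$,
$$R_\lambda\le CWM/\Lambda(W)\le CW\sqrt n\le Cn/\log^2n .$$
As $M\le Cn$, the last term of (4) is at most $C/n$.

The function $S$ is within $C/M$ of $\mathcal H_M$ in the uniform norm on $[0,1]$. Also,
$$\mathbb E\sum_kw_k\le C+C\int_0^1z^{-\beta}\min(W,1/z)\,dz\le C\Lambda(W).$$
Hence $\|S-t_\lambda\|_w^2\le C\Lambda(W)/M^2\le C/n$. Finally, by (12),
$$\|S-Tt_\lambda\|_{L+U}\le\|S-TS\|_{L+U}+C\|S-t_\lambda\|_w .$$
Inserting these bounds in (4) proves the lemma. □

### 5.5. Proof of Theorem 3

For $G$ an envelope or $G=G^0$, define
$$c_*=\frac{\pi(\alpha+a)(2\alpha+a)Q}{\alpha\Gamma_G},\qquad N=\big\lceil(c_*n_*)^{1/(2\alpha+a)}\big\rceil .$$
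In each of the three regimes, $n\Lambda(N)\sim n_*N^{\beta_+}$. Therefore
$$n\Lambda(N)\sim N^{2\alpha+1}/c_*,\qquad\mathcal P_G\,\mathfrak r_n\sim(1+2\alpha/a)\,Q\,N^{-2\alpha}.\tag{18}$$

We use two lemmas, proved at the end of this section. A kernel $K\in\mathcal K$ is called *$c$-admissible* if the function $m_K(\omega)=(1-K^*(\omega))/|\omega|^\alpha$ tends to $0$ at the origin and satisfies $|m_K|\le c$. Let
$$\varkappa=\frac{2\alpha^2}{\pi a(\alpha+a)(2\alpha+a)} .$$

**Lemma 2.** *For all $c,\eta>0$, there is a $c$-admissible kernel with $[K]^2_{-\beta_+/2}\le(1+\eta)\varkappa c^{-a/\alpha}$. There are also $c$-admissible kernels supported in $\mathbb R^+$, and others supported in $\mathbb R^-$.*

Let $\mathcal I_S(t)=\mathbb E\sum_kd_k(t)^2/p_k(S)$. This is the Fisher information of one observation, at $S$, in the direction $t$.

**Lemma 3.** *For $\phi\in C_c^\infty(\mathbb R)$ and a compact set $J_0\subset(0,1)$,*
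$$\limsup_{N\to\infty}\ \sup_{x\in J_0}\frac{\mathcal I_{S_0}\big(\sqrt N\phi(N(\cdot-x))\big)}{\Lambda(N)\,q_0(x)}\le[\phi]^2_{\beta_+/2}.$$

**Upper bound.** We first show that, for any $G\in\mathcal G$ and any $t_0$ with $|t_0|_\alpha<\infty$,
$$\limsup_n\ \mathfrak r_n^{-1}\sup\big\{\mathbb E\|\widehat S-S\|^2_{L+U}:\ S\in\mathcal S(G),\ |S-t_0|_\alpha^2\le Q\big\}\le\mathcal P_G.\tag{19}$$

*Choice of the model.* Fix $\eta\in(0,1)$ and $P\ge4$. Let $\rho_i$ be the maximum of $\rho$ on $[0,1]\cap\operatorname{supp}\chi_i$. For $2\le i\le P-2$, take a $\rho_i^{-1/2}$-admissible kernel $K_i$ with
$$[K_i]^2_{-\beta_+/2}\le(1+\eta)\varkappa\rho_i^{a/(2\alpha)}.$$
Take $K_0=K_1$ supported in $\mathbb R^+$ and $K_{P-1}=K_P$ supported in $\mathbb R^-$. We choose these four kernels $\|\rho\|_\infty^{-1/2}$-admissible and independent of $P$.

For large $N$ and $x\in[0,1]$, formula (10) then involves only values of $t$ on $[0,1]$. The norms of the $T_N$ are at most $\sum_i\int|K_i|$. Put $W=N\lceil\log n\rceil$. Since $2\alpha+a>2$, we have $W\le W_n$ for large $n$. The model $\lambda$ of Lemma 1 with $T=T_N$ belongs to $\mathcal M^\star$, and
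$$\Delta_\lambda/(\varepsilon^2n)=O(\log^3n/n)=o(N^{-2\alpha}).$$

*Bias.* Let $v\in\mathbb L^2(\mathbb R)$ with $[v]_\alpha<\infty$. Define $y$ by $y^*=|\omega|^\alpha v^*$, so that $\|y\|=[v]_\alpha$. Let $O_i$ be the Fourier multiplier with symbol $m_{K_i}(-\omega/N)$. Then
$$v-\int K_i(u)\,v(\cdot+u/N)\,du=N^{-\alpha}O_iy .$$
Since $\sum_i\chi_i^2=1$ on $[0,1]$, convexity gives
$$N^{2\alpha}\|v-T_Nv\|^2_{L+U}\le\sum_i\rho_i\|\chi_iO_iy\|^2.\tag{20}$$

We claim that $\|\chi_iO_i-O_i\chi_i\|_{\rm op}\to0$. The function $m_{K_i}$ is continuous and vanishes at infinity, so it is a uniform limit of functions in $C_c^\infty$. For a symbol in $C_c^\infty$, the multiplier is the convolution with $Nk(N\cdot)$ for some integrable $k$. The commutator then has norm at most
$$\int|k(u)|\sup_x|\chi_i(x)-\chi_i(x-u/N)|\,du,$$
which tends to $0$. The claim follows.

We have $\rho_i\|O_i\|^2_{\rm op}\le1$, and $\sum_i\chi_i^2\le1$ on $\mathbb R$. The right side of (20) is thus at most
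$$\sum_i\big(\|\chi_iy\|+o(1)\|y\|\big)^2\le(1+o(1))[v]_\alpha^2,$$
uniformly in $v$. For a fixed $v$, it tends to $0$ by dominated convergence, because $m_{K_i}(0)=0$. Apply the uniform bound to the extensions of $S-t_0$, and the second fact to one extension of $t_0$. Uniformly over the class in (19), we get
$$\|S-T_NS\|^2_{L+U}\le(Q+o(1))N^{-2\alpha}.$$

*Variance.* By convexity again,
$$V_\lambda\le\sum_i\int_0^1\rho(x)\chi_i^2(x)\,\mathsf V_W\big((K_i)_{N,x}\big)\,dx .$$
By (8) with $y=N$, we have $\mathsf V_W((K_i)_{N,x})\le CN/\Lambda(N)$ uniformly over $x\in[0,1]\cap\operatorname{supp}\chi_i$. Proposition 2(ii) and the reverse Fatou lemma give
$$\limsup\frac{\Lambda(N)}NV_\lambda\le\sum_i[K_i]^2_{-\beta_+/2}\int_0^1\frac{\rho\chi_i^2}{q_G}.$$
The four boundary terms are $O(1/P)$, and $\rho$ is uniformly continuous. For large $P$, the right side is therefore at most $(1+2\eta)\varkappa\Gamma_G$. Since $\varkappa\Gamma_Gc_*=2\alpha Q/a$ and $n_1\sim n$, relation (18) gives
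$$\limsup N^{2\alpha}V_\lambda/n_1\le(1+2\eta)\,2\alpha Q/a .$$
Theorem 1, Lemma 1 and (18) now yield (19), on letting $\eta\to0$.

*Conclusion.* Take $t_0=S_0$. Choose envelopes $G^{(k)}\in\mathcal G$ whose components are strictly larger than those of $G^0$ and converge uniformly to them. For each $k$, we have $\mathcal V_\tau\subset\mathcal S(G^{(k)})$ when $\tau$ is small. By dominated convergence, $q_{G^{(k)}}\to q_0$ on $(0,1)$. The functions $1/q_{G^{(k)}}$ are uniformly bounded; for $\beta<0$ this follows from $q_G\ge\rho/(g_-+g_++\int g)$. Hence $\mathcal P_{G^{(k)}}\to\mathcal P_{G^0}$, and (i) follows.

**Lower bound.** We use a prior of Pinsker's type on short blocks, in the manner of Golubev and Nussbaum (1990). We also use the van Trees inequality (Gill and Levit, 1995) in the following form. Consider a regular one-parameter model in which the Fisher information of the sample is at most $I_1$. Give the parameter a smooth compactly supported prior density with Fisher information $I_2$. Then any estimator of an affine function of the parameter with slope $b$ has quadratic Bayes risk at least $b^2/(I_1+I_2)$.

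Take $G=G^0$ in (18). For $x\in(0,1)$ and $\omega>0$, define
$$\nu(x,\omega)=\frac{c_*}{q_0(x)\,\omega^{\beta_+}},\qquad\sigma^2(x,\omega)=\nu(x,\omega)\big(\sqrt{\rho(x)}\,\omega^{-\alpha}-1\big)_+ .$$
Integrating first over $0<\omega<\rho(x)^{1/(2\alpha)}$, we find
$$\frac1\pi\int_0^1\!\!\int_0^\infty\omega^{2\alpha}\sigma^2=\frac{\alpha c_*\Gamma_{G^0}}{\pi(\alpha+a)(2\alpha+a)}=Q,\tag{21}$$
$$\frac1\pi\int_0^1\!\!\int_0^\infty\frac{\rho\,\nu\sigma^2}{\nu+\sigma^2}=\frac{\alpha c_*\Gamma_{G^0}}{\pi a(\alpha+a)}=\Big(1+\frac{2\alpha}a\Big)Q.\tag{22}$$

*The prior.* Fix $\eta\in(0,1/4)$, and $\zeta\in C_c^\infty(0,1)$ with $0\le\zeta\le1$ and $\int\zeta\ge1-\eta$. For $B>0$, consider the integers $j$ such that $\omega_j=\pi j/B$ lies in $[\eta,1/\eta]$. Put
$$e_j(u)=\sqrt{2/B}\,\cos(\omega_ju)\mathbb 1_{[0,B]}(u),\qquad\phi_j(u)=\zeta(u/B)e_j(u).$$
The $e_j$ are orthonormal. As $B\to\infty$, the Riemann–Lebesgue lemma gives $\langle\phi_j,e_j\rangle\to\int\zeta$ uniformly in $j$. Moreover,
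$$\phi_j^*(\omega)=\sqrt{B/2}\,\big\{\zeta^*(B(\omega-\omega_j))+\zeta^*(B(\omega+\omega_j))\big\},$$
and $\zeta^*$ decreases rapidly. So $[\phi_j]_s^2/\omega_j^{2s}\to\|\zeta\|^2\le1$ uniformly in $j$, for each $s\ge0$. For large $B$ we thus have
$$\langle\phi_j,e_j\rangle\ge1-2\eta,\qquad[\phi_j]_s^2\le(1+\eta)\omega_j^{2s}\quad\text{for }s\in\{\beta_+/2,\alpha\}.\tag{23}$$

Let $x_i=\eta+iB/N$ for $0\le i<\lfloor(1-2\eta)N/B\rfloor$. Set $\phi_{ij}=\sqrt N\phi_j(N(\cdot-x_i))$, and define $e_{ij}$ in the same way. For any continuous function $\Phi$,
$$\lim_{B\to\infty}\lim_{N\to\infty}\frac1N\sum_{i,j}\Phi(x_i,\omega_j)=\frac1\pi\int_\eta^{1-\eta}\!\!\int_\eta^{1/\eta}\Phi(x,\omega)\,d\omega\,dx.\tag{24}$$
Let the $\xi_{ij}$ be i.i.d. with a smooth, even, compactly supported density, with variance $1$ and Fisher information at most $1+\eta$. Such a density is obtained by smoothly truncating the square root of the Gaussian density, then normalizing and rescaling. Define
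$$S_\xi=S_0+t_\xi,\qquad t_\xi=\sum_{i,j}\theta_{ij}\phi_{ij},\qquad\theta_{ij}=\sqrt{1-2\eta}\;N^{-\alpha-1/2}\sigma(x_i,\omega_j)\,\xi_{ij}.$$

*The prior concentrates on $\mathcal V_\tau$.* Fix a large $B$. The blocks $[x_i,x_i+B/N]$ do not overlap, and each carries a fixed number of terms. Hence $\|t_\xi\|_\infty\le C_1N^{-\alpha}$ and $\|t_\xi'\|_\infty\le C_1N^{1-\alpha}$. The second bound tends to $0$ because $\alpha>1$.

The function $t_\xi$ is supported in $[\eta,1-\eta]$, where $f_0$ is bounded below. So $|t_\xi'|\le o(1)f_0$. For large $n$, it follows that $S_\xi$ is a survival function and satisfies the uniform constraint in $\mathcal V_\tau$. It also follows that
$$p_k(S_\xi)\ge(1-o(1))\,p_k(S_0),\quad\text{uniformly in }k,\ \xi\text{ and }(L,U).\tag{25}$$

Write $[t_\xi]_\alpha^2={}^t\xi H\xi$, with $H$ a nonnegative matrix. We have $(1-2\eta)(1+\eta)<1$. By (21), (23) and (24), for $B$ large enough,
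$$\limsup_N\mathbb E[t_\xi]^2_\alpha=\limsup_N\operatorname{Tr}H<Q .$$
With $\ell=\lceil\alpha\rceil$, every real vector $\xi$ satisfies
$$[t_\xi]_\alpha^2\le N^{2\alpha}\big(\|t_\xi\|^2+N^{-2\ell}\|t_\xi^{(\ell)}\|^2\big)\le C|\xi|^2/N .$$
Thus $\|H\|_{\rm op}\le C/N$, and $\operatorname{Var}({}^t\xi H\xi)\le C\operatorname{Tr}(H^2)\le C/N$. By Chebyshev's inequality, $\mathbb P(S_\xi\notin\mathcal V_\tau)\to0$.

Truncating an estimator to the band $S_0\pm C_1N^{-\alpha}$ does not increase its loss at any $S_\xi$, and makes this loss $O(N^{-2\alpha})$. The minimax risk over $\mathcal V_\tau$ is therefore at least the Bayes risk minus $o(N^{-2\alpha})$.

*The Bayes risk.* By Bessel's inequality on each block,
$$\|\widetilde S-S_\xi\|^2_{L+U}\ge(1-o(1))\sum_{i,j}\rho(x_i)\langle\widetilde S-S_\xi,e_{ij}\rangle^2 .$$
Fix $(i,j)$ with $\sigma(x_i,\omega_j)>0$, and condition on the other coefficients. The probabilities $p_k(S_\xi)$ are affine in $\theta_{ij}$ and satisfy (25), so this submodel is regular. The functional $\langle S_\xi,e_{ij}\rangle$ is affine in $\theta_{ij}$, with slope at least $1-2\eta$. By (25), Lemma 3, (23) and (18), for large $n$ and uniformly in $i,j,\xi$,
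$$n\,\mathcal I_{S_\xi}(\phi_{ij})\le(1+2\eta)N^{2\alpha+1}/\nu(x_i,\omega_j).$$
The prior of $\theta_{ij}$ has Fisher information at most $(1+\eta)N^{2\alpha+1}/\{(1-2\eta)\sigma^2(x_i,\omega_j)\}$. The van Trees inequality gives
$$N^{2\alpha}\,\mathbb E\|\widetilde S-S_\xi\|^2_{L+U}\ge(1-o(1))\frac{(1-2\eta)^3}{1+2\eta}\,\frac1N\sum_{i,j}\frac{\rho\,\nu\sigma^2}{\nu+\sigma^2}(x_i,\omega_j).$$
Let $n\to\infty$, then $B\to\infty$, then $\eta\to0$. By (24) and (22), the right side tends to $(1+2\alpha/a)Q$. In view of (18), this proves (ii).

**Global rates.** The upper bound in (iii) is (19) with $t_0=0$ and $G=(A',A',A')$, for a rational $A'\ge A\vee1$. For the lower bound, take $S_0(x)=c(2-x)$ on $[0,1]$, with $0<c\le(A\wedge1)/2$ so small that $|S_0|_\alpha^2\le Q/4$. The set $\mathcal V_{A/2}$, defined with $Q/4$ in place of $Q$, is contained in the class of (iii). Apply (ii) to this set. □

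**Proof of Lemma 2.** Let $\ell=\lfloor\alpha\rfloor$. The rational matrix $(\int_i^{i+1}u^jdu)_{0\le i,j\le\ell}$ is invertible. Indeed, a polynomial of degree at most $\ell$ with zero integral on $\ell+1$ disjoint intervals has $\ell+1$ roots. Hence there are $E_0,\dots,E_\ell\in\mathcal K$, supported in $[0,\ell+1]$, with $\int u^jE_i(u)du=\mathbb 1_{i=j}$ for $0\le j\le\ell$.

We have $|1-E_0^*(\omega)|\le C\min(1,|\omega|^{\ell+1})$ and $\ell+1>\alpha$. So $kE_0(\pm k\,\cdot)$ is $c$-admissible for a large integer $k$. This gives the one-sided kernels.

Next, for $c'>0$,
$$\frac1{2\pi}\int(1-c'|\omega|^\alpha)_+^2|\omega|^{-\beta_+}d\omega=\varkappa\,c'^{-a/\alpha}.$$
Take $c'<c$ close to $c$. There is an even function $F^*\in C_c^\infty$, equal to $1$ near $0$, such that
$$(1-c'|\omega|^\alpha)_+\le F^*\le1,\qquad[F]^2_{-\beta_+/2}<(1+\eta)\varkappa c^{-a/\alpha}.$$
Then $F$ is a real Schwartz function with integral $1$, its other moments vanish, and $|1-F^*(\omega)|\le c'|\omega|^\alpha$.

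Approximate $F$ by $K\in\mathcal K$ for the norm $\|E\|_\bullet=\|E\|+\int(1+|u|)^{\ell+1}|E(u)|du$. The moments of $K$ are rational. By adding a small rational combination of the $E_i$, we can make the moments of $E=K-F$ vanish up to order $\ell$, while keeping $\|E\|_\bullet$ arbitrarily small. Then
$$|E^*(\omega)|\le\|E\|_\bullet\min(1,|\omega|^{\ell+1}),\qquad[E]_{-\beta_+/2}\le C\|E\|_\bullet,$$
the second bound because $\beta_+<1$. For $\|E\|_\bullet$ small enough, $K$ has the required properties. □

**Proof of Lemma 3.** Write $t=\sqrt N\phi(N(\cdot-x))$. For large $N$, its support lies in a fixed compact interval $J_1\subset(0,1)$. On $J_1$, the functions $S_0$ and $1-S_0$ are bounded below, and $q_0$ is continuous and positive. If $l<u$ and one of these points lies in $J_1$, then $S_0(l)-S_0(u)\ge c(u-l)$.

If $\beta<0$, expanding the square gives
$$\mathcal I_{S_0}(t)=\int q_0t^2-2\iint_{l<u}\frac{t(l)t(u)h(l,u)}{S_0(l)-S_0(u)}\,dl\,du .$$
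The double integral is $O(N^\beta)$. The first term is $q_0(x)\|\phi\|^2+o(1)$. Both estimates are uniform in $x\in J_0$, and the result follows.

If $\beta\ge0$, fix $\eta>0$ and a small $r$. The terms $k=\pm1$ and the pairs with $u-l>r$ contribute $O(1)=o(\Lambda(N))$. For large $N$, the other pairs contribute only when $l$ and $u$ are both within $2r$ of $x$. For $r$ small enough, uniformly in $x\in J_0$, formula (14) with $W=\infty$ bounds their contribution by
$$(1+\eta)\frac{h_0(x,x)}{f_0(x)}\,\frac1{2\pi}\int s_{r,\infty}(N\omega)|\phi^*(\omega)|^2d\omega .$$
From $2(1-\cos z)\le\min(4,z^2)$, we get
$$s_{r,\infty}(N\omega)\le C\Lambda(N|\omega|)\le C\Lambda(N)(1+|\omega|).$$
We conclude by (17) and dominated convergence, and then let $\eta\to0$. □

## References

Barron, A. R. (1991), 'Complexity regularization with application to artificial neural networks', in *Nonparametric Functional Estimation and Related Topics*, Kluwer, 561–576.

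Birgé, L. (1999), 'Interval censoring: a nonasymptotic point of view', *Mathematical Methods of Statistics* **8**, 285–298.

Bouaziz, O., Brunel, E. and Comte, F. (2019), 'Nonparametric survival function estimation for data subject to interval censoring case 2', *Journal of Nonparametric Statistics* **31**.

Cohen, A., Davenport, M. A. and Leviatan, D. (2013), 'On the stability and accuracy of least squares approximations', *Foundations of Computational Mathematics* **13**, 819–834.

Efromovich, S. (2021), 'Sharp minimax distribution estimation for current status censoring with or without missing', *The Annals of Statistics* **49**, 568–589.

Efromovich, S. (2022), 'Efficient nonparametric estimation of distribution for current status censoring', *Electronic Journal of Statistics* **16**, 998–1057.

Geskus, R. and Groeneboom, P. (1999), 'Asymptotically optimal estimation of smooth functionals for interval censoring, case 2', *The Annals of Statistics* **27**, 627–674.

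Gill, R. D. and Levit, B. Y. (1995), 'Applications of the van Trees inequality: a Bayesian Cramér–Rao bound', *Bernoulli* **1**, 59–79.

Golubev, G. K. and Nussbaum, M. (1990), 'A risk bound in Sobolev class regression', *The Annals of Statistics* **18**, 758–778.

Groeneboom, P. (2014), 'Maximum smoothed likelihood estimators for the interval censoring model', *The Annals of Statistics* **42**, arXiv:1203.4401.

Groeneboom, P. (2025), 'Nonparametric least squares estimators for interval censoring', arXiv:2511.01103.

Groeneboom, P. and Ketelaars, T. (2011), 'Estimators for the interval censoring problem', *Electronic Journal of Statistics* **5**, 1797–1845.

Groeneboom, P. and Wellner, J. A. (1992), *Information Bounds and Nonparametric Maximum Likelihood Estimation*, Birkhäuser.

Pinsker, M. S. (1980), 'Optimal filtering of square-integrable signals in Gaussian noise', *Problems of Information Transmission* **16**, 120–133.

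Polyanskiy, Y. and Wu, Y. (2019), 'Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens', arXiv:1902.05616.

Tropp, J. A. (2012), 'User-friendly tail bounds for sums of random matrices', *Foundations of Computational Mathematics* **12**, 389–434.
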